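# Orthogonal subspace thresholding for joint sparsity recovery has Ackermann iteration complexity on Parseval frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** At step $k$, the OSNST+HT+$f$-FB algorithm of Han, Li and Lu selects the $f(k)$ largest rows of an orthonormal basis of its iterate. We study how far its convergence theory can be extended. We consider noiseless measurements of an $s$-row-sparse signal of full column rank by a Parseval frame whose restricted isometry constant, of order $s+f(k)$, is at most $1-1/\kappa$. If $f$ is strictly increasing and $f(2k)=O(f(k))$, the signal is recovered exactly, for every $\kappa$, within a number of iterations depending only on $s$, $\kappa$ and $f$. This number is not primitive recursive. For $s\ge12$ and large $\kappa$ it lies between $\operatorname{Ack}(\kappa^{c})$ and $\operatorname{Ack}((\kappa s)^{C})$, where $\operatorname{Ack}$ is the Ackermann function and $c,C>0$ depend on $f$. Two snapshots suffice for the lower bound. Without the orthogonalization step, polynomially many iterations are enough. We also prove linear convergence for $\kappa<5$ once $f(k)$ exceeds a $\kappa$-dependent multiple of $s$. At $\kappa=1000$, the algorithm can cycle for every constant $f\ge261$.

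## I. Introduction

In the noiseless multiple measurement vector (MMV) model, $L$ snapshots are observed through one matrix:
$$Y=\Phi X,\qquad \Phi\in\mathbb C^{M\times N},\quad X\in\mathbb C^{N\times L}.$$
The task is to find $X$, given that it has at most $s$ nonzero rows. We assume throughout that $X$ has rank $L$.

Some MMV algorithms adapt a single-vector method by replacing absolute values with row norms, as in simultaneous hard thresholding pursuit [2]. Others work with the column space of the data or of the iterate [3]–[5]. Han, Li and Lu [1] combine the two approaches. They take the null space tuning iteration of [6], [7], whose support size follows a feedback function $f$, and orthogonalize the iterate before ranking its rows. They prove linear convergence when
$$2\alpha^2\gamma^2+\delta^2<1 .$$
Here $\delta$ and $\gamma$ are the restricted isometry constant and its preconditioned version, and $\alpha$ is the largest condition number of a solution $Z$ of $\Phi Z=Y$. If $L\ge2$ and $M<N$, then $\alpha=\infty$: adding a large null vector of $\Phi$ to one column of $X$ makes the condition number arbitrarily large. We know of no other published guarantee for this algorithm.

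Thresholding by magnitude is much better understood. With growing supports it terminates in $O(s)$ steps under a small restricted isometry constant [8]. For an arbitrary restricted condition number $\kappa$, supports of size $O(\kappa^2s)$ give linear convergence [9], and this size is necessary for iterative hard thresholding [10]. After a normalization, orthogonalization distorts the ratios of row norms by at most a factor $\kappa$. One might therefore expect it to cost only another power of $\kappa$.

We show that the cost is far larger. Let $\Phi\Phi^*=I$, and let the restricted isometry constant of order $s+f(k)$ be at most $1-1/\kappa$.

- The factor $\alpha$ can be removed. For $\kappa<5$, convergence is linear once $f(k)$ is a large enough multiple of $s$ (Theorem 5).
- The constant $5$ cannot be replaced by one above $1000$, however large the multiple (Theorem 12).
- Let $f$ be strictly increasing with $f(2k)=O(f(k))$, as are all six choices tested in [1]. Then recovery holds for every $\kappa$ (Theorem 7). However, for $s\ge12$ the worst-case number of iterations is the Ackermann function of a quantity between two powers of $\kappa$ (Theorems 7 and 11).

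These are worst-case statements over all dimensions. The frames in the Ackermann lower bound are necessarily enormous, since $f(k)\le M$. Our examples have $M/N$ close to one, and we make no claim about random matrices.

The one-step estimates adapt the analysis of [9]. The upper bound uses an energy increment argument of the kind used for regularity lemmas [11]. For the lower bound we prescribe a trajectory and then fit a matrix to it, in the spirit of [12]. The fitting uses a multiple-secant formula [13] and Naimark's dilation.

## II. Iteration complexity of OSNST+HT+$f$-FB

### A. Notations

We write $V_{i\cdot}$ for a row of $V$, $V_{(T)}$ for the rows indexed by $T$, and $\Pi_T$ for the coordinate projection onto $T$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. The row support of $X$ is $S$.

With $F^{(u)}$ denoting $u$-fold composition, put
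$$F_0(u)=u+1,\qquad F_{\ell+1}(u)=F_\ell^{(u)}(u),\qquad \operatorname{Ack}(u)=F_u(u).$$
Non-integer arguments are rounded down. We have $F_1(u)=2u$ and $F_2(u)=u2^u$. The function $\operatorname{Ack}$ eventually exceeds every primitive recursive function.

### B. Algorithm framework

Throughout, $\Phi$ is a Parseval frame, that is, $\Phi\Phi^*=I$. Any system of full row rank takes this form after multiplication by $(\Phi\Phi^*)^{-1/2}$. The matrices $P=\Phi^*\Phi$ and $\Gamma=I-P$ are orthogonal projections. Let $f$ be nondecreasing.

**Algorithm 1** (OSNST+HT+$f$-FB [1]). Set $W^0=0$ and $T_0=\emptyset$. For $k=1,2,\dots$:

1. $X^k=W^{k-1}+\Phi^*(Y-\Phi W^{k-1})$.
2. $Q^k=\operatorname{orth}(X^k)$, and $T_k$ indexes the $f(k)$ largest values of $\|Q^k_{i\cdot}\|$.
3. $W^k$ minimizes $\|Y-\Phi W\|$ among matrices supported on the rows $T_k$.

Since $\Phi X^k=Y$, step 3 is the feedback step of [1]. All results hold for any resolution of ties.

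Multiplying $X$ on the right by an invertible matrix multiplies $X^k$ and $W^k$ by the same matrix and leaves $T_k$ unchanged. We may therefore assume $X^*X=I$.

**Definition 1.** For $s'\le N$, let $\gamma_{s'}=\max_{|T|\le s'}\|\Pi_T\Gamma\Pi_T\|_2$. For a Parseval frame this is both the restricted isometry constant and the preconditioned constant of [6]. The bound $\gamma_{s'}\le1-1/\kappa$ says that $\|V\|^2\le\kappa\|\Phi V\|^2$ for every $s'$-row-sparse $V$.

**Definition 2.** A function $f:\mathbb N\to\mathbb N$ is *regular* if it is strictly increasing and $f(2k)\le\beta f(k)$ for some constant $\beta$. Such a function satisfies $f(k)\ge k$ and grows at most polynomially.

Let $K_f(s,\kappa)$ be the least $K$ with the following property. For all $M,N,L$, every Parseval frame with $\gamma_{s+f(K)}\le1-1/\kappa$, and every $s$-row-sparse $X$ of rank $L$, Algorithm 1 gives $W^k=X$ for some $k\le K$.

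### C. Convergence analysis

In this subsection $X^*X=I$, and $\gamma_{s+f(k)}\le1-1/\kappa$ for all iterations under consideration. Put $r_k=\|Y-\Phi W^k\|^2$. Then $r_k\le L\le s$.

For a single step, write $Z=X^{k+1}$, $T=T_k$, $T'=T_{k+1}$, $t=f(k+1)$, and
$$\omega=\frac{\sigma_{\max}^2(Z)}{\sigma_{\min}^2(Z)},\qquad \lambda=\max_{i\notin T'}\|Z_{i\cdot}\|^2 .$$

**Lemma 3.** *We have $\kappa^{-1}I\preceq Z^*Z\preceq\kappa I$, so $\omega\le\kappa^2$. Every $i\in T'$ satisfies $\|Z_{i\cdot}\|^2\ge\lambda/\omega$. Moreover,*
$$(t-s)\lambda/\omega\le\|Z-X\|^2\le(\kappa-1)r_k,\tag{1}$$
$$r_{k+1}\le(1-1/\kappa)r_k+\big(2s+t(1-1/\omega)\big)\lambda,\tag{2}$$
$$\sqrt{r_{k+1}}\le\tfrac12\|Z-X\|+\sqrt{s\lambda}.\tag{3}$$

*Proof.* Write $W=W^k$ and $G=P(X-W)$. Then $Z=W+G$, $\|G\|^2=r_k$, and $G$ vanishes on $T$. Since $\Phi Z=Y$,
$$\kappa^{-1}I\preceq Y^*Y\preceq Z^*Z=W^*W+G^*G\preceq\kappa(W^*PW+G^*G)=\kappa Y^*Y\preceq\kappa I .$$
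The bound on the rows in $T'$ follows from $\|Q^{k+1}_{i\cdot}\|^2=Z_{i\cdot}(Z^*Z)^{-1}Z_{i\cdot}^*$. Summing it over $T'\setminus S$ gives the left side of (1). Since $X-Z=\Gamma(X-W)$, we have $\|Z-X\|^2=\|X-W\|^2-r_k$, which gives the right side.

If $\Phi U=Y$, then comparing $W^{k+1}$ with $\Pi_{T'}U$ shows that $r_{k+1}\le\|U_{(T'^c)}\|^2$. The choice $U=Z$ gives
$$r_{k+1}\le r_k-\|G_{(T'\setminus T)}\|^2+\|W_{(T\setminus T')}\|^2 .$$
Let $n=|T'\setminus T|$, so that $|T\setminus T'|\le n\le t$. Then
$$\|W_{(T\setminus T')}\|^2\le n\lambda,\qquad \|G_{(T'\setminus T)}\|^2\ge\|G_{(S)}\|^2-s\lambda+(n-s)\lambda/\omega .$$
Also $r_k=\langle X-W,G\rangle\le\sqrt{\kappa r_k}\,\|G_{(S)}\|$, so $\|G_{(S)}\|^2\ge r_k/\kappa$. This proves (2).

For (3), take $U=(X+Z)/2$. It equals $(Z-X)/2$ outside $S$ and $Z-(Z-X)/2$ on $S\setminus T'$. ∎

**Lemma 4.** *Let $\epsilon=1/(1600\kappa^5)$.*

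*(i) If $t\ge32\kappa^2s$ and $r_k\le\epsilon$, then $r_{k+1}\le(1-\frac1{2\kappa})r_k$.*

*(ii) Let $0<\theta<1$ and $k_2=k_1+s\lceil\ln(2\kappa s)/\ln(1/\theta)\rceil$. If $r_{k+1}\le\theta r_k$ for $k_1\le k<k_2$, then $W^{k_2}=X$.*

*Proof.* (i) By (1), $\|Z-X\|\le1/(40\kappa^2)$, so $\omega\le1+1/(8\kappa^2)$. By (1) again, the last term of (2) is at most
$$\frac{2s\omega+t(\omega-1)}{t-s}\,\kappa r_k\le\frac{r_k}{2\kappa}.$$

(ii) Put $\xi_k=\max_{i\notin T_k}\|X_{i\cdot}\|^2$. Then $\xi_k/\kappa\le r_k\le s\xi_k$. Hence $\xi_k$ is at least halved over each block of $\lceil\ln(2\kappa s)/\ln(1/\theta)\rceil$ steps. It has at most $s$ possible positive values, so it is zero after $s$ blocks. ∎

**Theorem 5.** *If $f(k+1)\ge t_0>s$, then*
$$\sqrt{r_{k+1}}\le\sqrt{\kappa-1}\Big(\frac12+\kappa\sqrt{\frac{s}{t_0-s}}\Big)\sqrt{r_k}.$$
*In particular, for $\kappa<5$ there is a constant $C_\kappa$ such that the algorithm recovers $X$ within $O_\kappa(s\log 2s)$ steps after $f(k)$ reaches $C_\kappa s$.*

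*Proof.* Insert (1) and $\omega\le\kappa^2$ into (3). For $\kappa<5$ and large $t_0/s$, the factor is below one, and Lemma 4(ii) applies. ∎

**Remark 6.** Suppose step 2 ranks the rows of $X^k$ instead of those of $Q^k$. Then (1) and (2) hold with $\omega$ replaced by $1$, without normalizing $X$, and Lemma 4(i) needs no bound on $r_k$. For $f(k)\ge k$, this version recovers $X$ in $O(\kappa^2s+\kappa s\log(2\kappa s))$ iterations.

**Theorem 7.** *For every regular $f$ there is a constant $C$ such that $K_f(s,\kappa)\le\operatorname{Ack}((\kappa s)^C)$ for all $s\ge1$ and $\kappa\ge2$.*

*Proof.* We find a window of iterations in which $t\lambda$ is small. Put
$$\delta^2=\frac{\epsilon}{12\kappa^3},\qquad d=\Big\lceil\kappa\ln\frac{2\sqrt{\kappa s}}{\delta}\Big\rceil,\qquad \eta=\frac{\delta}{(d+2)^2}.$$
Let $\Omega_a=S\cup T_1\cup\dots\cup T_a$, so that $|\Omega_a|\le s+af(a)$. Since $f$ grows polynomially, there is an integer $a_0\le(\kappa s)^C$ such that
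$$a_0\ge\max\{2d+5,\ 32\kappa^2s,\ \kappa\ln(2s/\epsilon)\},\qquad 2^a\ge s\eta^{-2}(s+af(a))\quad(a\ge a_0).$$
Set $b_0=F_{2d+4}(a_0)$. We show that recovery occurs by iteration $2b_0$, which is at most $\operatorname{Ack}(a_0)$.

For $\ell\ge1$ and $a\ge2$,
$$F_{\ell+2}(a)\ge F_{\ell+1}(F_{\ell+1}(a))\ge F_\ell^{(2^a)}(a).$$
Thus $[a,F_{\ell+2}(a)]$ contains $2^a$ consecutive intervals of the form $[u,F_\ell(u)]$. The corresponding sets $\Omega_{F_\ell(u)}\setminus\Omega_u$ are disjoint, and $\|\Gamma\Pi_{\Omega_a}\|^2\le|\Omega_a|$.

By the pigeonhole principle we can therefore choose nested intervals $[a_0,b_0]\supset\dots\supset[a_{d+1},b_{d+1}]$ with $b_j=F_{2(d-j)+4}(a_j)$, such that the sets $D_j=\Omega_{b_j}\setminus\Omega_{a_j}$ satisfy
$$\|\Pi_{D_{j+1}}\Gamma\Pi_{\Omega_{a_j}}\|\le\eta/\sqrt s\qquad(0\le j\le d).\tag{4}$$

For an index set $T$, define $V_j=(\Gamma\Pi_T)^jPX$. Then $\|V_j\|\le\sqrt s$. We claim that
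$$\|\Pi_{D_{j+1}}V_j\|\le(j+1)\eta\qquad\text{whenever }T\subset\Omega_{b_j}.$$
For $j=0$ this follows from (4), since $\Pi_{D_1}PX=-\Pi_{D_1}\Gamma X$. For $j\ge1$, write
$$V_j=\Gamma\Pi_{T\cap\Omega_{a_j}}V_{j-1}+\Gamma\Pi_{T\cap D_j}V_{j-1}.$$
On $D_{j+1}$ the first term has norm at most $\eta$, by (4). The second has norm at most $j\eta$, by induction. This proves the claim.

Now let $a=a_{d+1}$ and $2^a\le k<2^a+a$. Then $k+1\le b_{d+1}=a2^a$. The iterate satisfies $Z=PX+\Gamma\Pi_TZ$ with $T=T_k$, so
$$Z=V_0+\dots+V_d+(\Gamma\Pi_T)^{d+1}Z .$$
The last term has norm at most $(1-1/\kappa)^d\sqrt{\kappa s}\le\delta/2$. By the claim, $\|\Pi_{D_{d+1}}Z\|\le\delta$.

Since $t\ge2^a\ge2|\Omega_a|$, at least $t/2$ indices of $T'$ lie in $D_{d+1}$. Lemma 3 gives $t\lambda\le2\kappa^2\delta^2$, and (2) becomes
$$r_{k+1}\le(1-1/\kappa)r_k+\epsilon/(2\kappa).$$
After these $a$ steps, $r_{2^a+a}\le se^{-a/\kappa}+\epsilon/2\le\epsilon$. By Lemma 4, recovery takes at most $s\lceil2\kappa\ln(2\kappa s)\rceil\le b_0$ further steps. ∎

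### D. Lower bound analysis

Orthogonalization divides each snapshot by its current norm. A snapshot whose norm is temporarily large can thus lose many small coefficients at once, and its residual then rises. We make two snapshots do this in turn.

It is convenient to work with Gram matrices. Let $A=A^1\oplus A^2$ be real and positive definite, indexed by $\Omega=\Omega^1\sqcup\Omega^2$. We call the two parts *channels*. Let $x^p\in\mathbb R^{\Omega^p}$ be nonzero for $p=1,2$.

Given $T\subset\Omega$ and a channel $p$, let $w$ be the unique vector supported on $T\cap\Omega^p$ for which $A^p(x^p-w)$ vanishes on that set. Put
$$z=w+A^p(x^p-w),\qquad \zeta^2=\|w\|^2+(x^p-w)^\top A^p(x^p-w).$$
The *score* of $i\in\Omega^p$ is $|z_i|/\zeta$. The *reduced iteration* starts from $T_0=\emptyset$. It lets $T_k$ consist of the $f(k)$ indices of largest score, with scores computed from $T_{k-1}$.

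**Lemma 8.** *Suppose $\kappa_0^{-1}I\preceq A\preceq I$. Let $\kappa>\kappa_0$ and $s'\ge1$, and let $X$ have columns $x^p/\|x^p\|$, padded with zeros. There is a real Parseval frame with $\gamma_{s'}\le1-1/\kappa$ on which Algorithm 1 follows the reduced iteration for as long as the latter selects only indices of positive score.*

*Proof.* Form $V$ by stacking $(I-A)^{1/2}$, whose rows are indexed by $\Omega$, on top of $q$ copies of $q^{-1/2}A^{1/2}$. Then $V^\top V=I$. Choose $\Phi$ with orthonormal rows and $\Phi^*\Phi=P=I-VV^\top$. The principal submatrix of $P$ on $\Omega$ is $A$.

For $|T|\le s'$ we have $V_{(T)}^\top V_{(T)}\preceq I-A+(s'/q)A$. Hence $\gamma_{s'}\le1-1/\kappa$ for large $q$.

The matrix $P$ splits along the two channels. As long as $T_k\subset\Omega$, the two columns of $X^{k+1}$ therefore have disjoint supports. Up to the factor $1/\|x^p\|$, column $p$ equals $z$ on $\Omega^p$ and has total norm $\zeta$. So $\|Q^{k+1}_{i\cdot}\|$ is the score of $i$ for $i\in\Omega$, and it is $O(q^{-1/2})$ for $i\notin\Omega$. There are finitely many sets $T\subset\Omega$, so for large $q$ the latter values lie below every positive score. ∎

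**Lemma 9.** *Let $H,G$ be real matrices of the same size such that $R=H^\top G$ is symmetric and positive definite. Suppose $H^\top H\preceq\theta_HR$ and $G^\top G\preceq\theta_GR$. Then there is a symmetric $A$ with*
$$AH=\frac{G}{2\theta_G},\qquad \frac{I}{6\theta_H\theta_G}\preceq A\preceq I .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $H$, and put $A_0=GR^{-1}G^\top+\theta_G(I-\Pi)$. Then $A_0H=G$ and $A_0\preceq2\theta_GI$.

Write $v=Hc+u$ with $\Pi u=0$. Then
$$v^\top A_0v=\|R^{-1/2}G^\top v\|^2+\theta_G\|u\|^2,\qquad R^{1/2}c=R^{-1/2}G^\top v-R^{-1/2}G^\top u .$$
It follows that $\|Hc\|^2\le\theta_H\|R^{1/2}c\|^2\le2\theta_H\,v^\top A_0v$. The Cauchy–Schwarz inequality gives $\theta_H\theta_G\ge1$, so $\|u\|^2\le\theta_H\,v^\top A_0v$. Take $A=A_0/(2\theta_G)$. ∎

We now prescribe a long trajectory. Fix a regular $f$, and let $d$ be large in terms of $f$. Set
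$$D=2d^5,\quad k_0=D^2,\quad m=f(k_0)-2,\quad \Lambda=m^3,\quad \rho=4(d+1).$$
Note that $m\ge d^{10}$. Implied constants below do not depend on $d$.

**The hierarchy.** For $u\ge D$, define $E_0(u)=u+1$ and $E_{\ell+1}(u)=E_\ell^{(\lfloor u/D\rfloor)}(u)$. For $v\ge D$ we have $E_1(Dv)\ge D(v+1)$. Induction on $\ell$ then gives $E_{\ell+1}(Dv)\ge DF_\ell(v)$. Thus $n=E_d(k_0)-k_0$ satisfies
$$k_0+n\ge\operatorname{Ack}(d-1).\tag{5}$$

The integer interval $[u,E_{\ell+1}(u))$ splits into $\lfloor u/D\rfloor$ consecutive intervals of the form $[v,E_\ell(v))$, which we call its children. Subdivide $[k_0,E_d(k_0))$ repeatedly in this way, and relabel its elements as *rounds* $1,\dots,n$. This produces nested partitions $\mathcal P_0,\dots,\mathcal P_d$ of the rounds into intervals. The partition $\mathcal P_0$ consists of singletons, and $\mathcal P_d$ has one member.

Put $t_j=f(k_0+4(j-1))$ and $m_j=\lfloor t_j/10\rfloor$. An interval $B$ containing round $j$ has $n_B\le t_j/D$ children. Label them by distinct nonzero vectors of a binary vector space of size $q_B\le2n_B$. Then
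$$q_B\le t_j/d^5\qquad(j\in B).\tag{6}$$
For each linear functional on this space, take the union $U$ of the children on which it equals $1$. This gives a list $\mathcal U_B$ of $q_B$ sets. A uniformly chosen $U\in\mathcal U_B$ contains each child with probability $1/2$, and these events are pairwise independent.

**The program.** Times are $k=0,\dots,4n$. For $1\le a\le4$, time $4(j-1)+a$ is *phase* $a$ of round $j$. For a set $U$ of rounds and $0\le a\le4$, define
$$[U]_a=\sum_{j\in U}e_{4(j-1)+a}\in\mathbb R^{4n+1}.$$
Put $u_0=e_0$, and $u_a=[\{1,\dots,n\}]_a$ for $1\le a\le4$.

A *row* is a triple $(x,w,g)$ with $x\in\mathbb R$ and $w,g\in\mathbb R^{4n+1}$. Here $x$ is the signal entry, and $w_k$ and $g_k$ will be the coefficient and the rescaled residual correlation at time $k$. The *pair* $(w,g,\tau)$ means the two rows $(0,w,g+\tau)$ and $(0,w,g-\tau)$.

Let $\nu_0=12\rho$, and let
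$$(\nu_1,\dots,\nu_4)=\rho(1,4,3,2)\ \text{ if }p=1,\qquad(\nu_1,\dots,\nu_4)=\rho(2,1,4,3)\ \text{ if }p=2 .$$
The program of channel $p$ consists of the following rows.

1. *Signal rows.* For $c=1,\dots,4$, take $x=\nu_c$ and
$$w^{(c)}=\sum_{a=1}^4(\nu_c-\nu_a)_+u_a-3\rho\,\mathbb 1_{\{c=p+1\}}u_p,\qquad g^{(c)}=u_c+\mathbb 1_{\{c\ge3\}}u_0 .$$
A fifth row has $x=\nu_0-\nu_3-\nu_4$ and
$$w^{(0)}=\sum_{a=1}^4(\nu_0-\nu_a)u_a-w^{(3)}-w^{(4)},\qquad g^{(0)}=u_0 .$$

2. *Memory rows.* For $1\le\ell\le d$, $B\in\mathcal P_\ell$ and $U\in\mathcal U_B$, take the five pairs
$$q_B^{-1/2}\big(2\ell[U]_a,\ [B\setminus U]_a,\ [U]_{a-1}\big)\quad(1\le a\le4),$$
$$q_B^{-1/2}\big(6\rho[U]_p,\ [B\setminus U]_{p+1},\ [U]_{p-1}\big).$$

3. *Expelled rows.* For each round $j$, take $m_j$ copies of the pair
$$m_j^{-1/2}\big(\tfrac32\rho[\{j\}]_p,\ [\{j\}]_{p+1},\ [\{j\}]_{p-1}\big).$$

4. *Weight rows.* Take one pair $(\Lambda u_p,\ 0,\ [\{1,\dots,n\}]_{p-1})$.

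5. *Filler rows.* For each $k<4n$, take at most $f(k_0+k+1)$ copies of $(0,\,0,\,f(k_0+k+1)^{-1/2}e_k)$. Their number is fixed later.

A row is *active* at time $k$ if $(w_k,g_k)\ne(0,0)$. It is *retained* at time $k$ if it is active, except that expelled rows are not retained at phase $p$. Let $\mathbf x,\mathbf w^k,\mathbf g^k$ be the vectors listing $x,w_k,g_k$ over all rows of the program.

**Lemma 10.** *The program of channel $p$ has the following properties.*

*(i) $\mathbf w^0=0$. For $k\ge1$, $\mathbf w^k$ is supported on the rows retained at time $k-1$, and $\mathbf g^k$ vanishes on those rows.*

*(ii) There are an absolute constant $C_1\ge2$ and a symmetric matrix $A_p$ such that, with $\mu=1/(C_1d)$,*
$$A_p(\mathbf x-\mathbf w^k)=\mu\mathbf g^k\quad(0\le k\le4n),\qquad A_p\preceq I,\qquad 0\prec A_p^{-1}\preceq O(d\Lambda^2)\,I .$$

*(iii) The quantity $\|\mathbf w^k\|^2+(\mathbf x-\mathbf w^k)^\top A_p(\mathbf x-\mathbf w^k)$ is at least $\Lambda^2$ at phase $p$. It is $O(d^3)$ at all other times.*

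*Proof.* (i) Signal row $c\ge1$ has $g\ne0$ at phase $c$. It has $w\ne0$ at the next zero, one or two phases, in cyclic order, and is inactive at the phase preceding $c$. Among these four rows, only rows 3 and 4 have $w_1\ne0$, and they are the ones with $g_0\ne0$. The fifth signal row has $g\ne0$ only at time $0$, and $w_k\ge2\rho$ for all $k\ge1$.

Consider a memory row whose $w$ is a multiple of $[U]_a$. It is never active at times congruent to $a+2$ modulo $4$. Between two such times it does one of three things: it stays inactive, it has a single nonzero $g$, or it has a nonzero $g$ followed by a nonzero $w$. Each case is consistent with (i).

An expelled row has $g\ne0$, then $w\ne0$, then $g\ne0$, and it is not retained at the middle time. The claim is immediate for weight rows and filler rows.

(ii) Let $H$ and $G$ have columns $\mathbf x-\mathbf w^k$ and $\mathbf g^k$. Then $R=H^\top G$ is the sum of $(x\mathbf 1-w)g^\top$ over all rows. The five signal rows contribute
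$$\sum_{a,c=0}^4\min(\nu_a,\nu_c)\,u_au_c^\top+3\rho\,u_pu_{p+1}^\top .$$
A pair $(w,g,\tau)$ contributes $-2wg^\top$. In particular, weight rows contribute nothing, and neither do filler rows.

Put $J_\ell^{ac}=\sum_{B\in\mathcal P_\ell}[B]_a[B]_c^\top$. Pairwise independence gives
$$\sum_{B\in\mathcal P_\ell}\mathbb E\,[U]_a[B\setminus U]_c^\top=\tfrac14\big(J_\ell^{ac}-J_{\ell-1}^{ac}\big).$$
The memory pairs of the second kind therefore contribute $-3\rho(J_d^{p,p+1}-J_0^{p,p+1})$, and the expelled rows contribute $-3\rho J_0^{p,p+1}$. Together they cancel the term $3\rho\,u_pu_{p+1}^\top$. The memory pairs of the first kind contribute $-\sum_{a,\ell}\ell(J_\ell^{aa}-J_{\ell-1}^{aa})$. Summation by parts yields the symmetric matrix
$$R=\sum_{a,c=0}^4\min(\nu_a,\nu_c)\,u_au_c^\top+\sum_{a=1}^4\Big(\sum_{\ell=0}^{d-1}J_\ell^{aa}-d\,u_au_a^\top\Big).\tag{7}$$

The $\nu_a$ are distinct positive multiples of $\rho$. Hence the quadratic form of $(\min(\nu_a,\nu_c))$ is at least $\rho$ times the sum of the squared tail sums of its argument, taken in increasing order of $\nu_a$. Its least eigenvalue is thus at least $\rho/4=d+1$. Consequently
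$$R\succeq\mathcal K:=u_0u_0^\top+\sum_{a=1}^4\sum_{\ell=0}^dJ_\ell^{aa}\succeq I .$$

It remains to bound $G^\top G$ and $H^\top H$. A pair contributes $2gg^\top+2\tau\tau^\top$ to the first and $2ww^\top$ to the second. Pairwise independence gives
$$\sum_{B\in\mathcal P_\ell}\mathbb E\,[U]_a[U]_a^\top=\tfrac14\big(J_\ell^{aa}+J_{\ell-1}^{aa}\big),$$
and the same holds for $B\setminus U$. For $a=0$, the identity
$$[B]_0=[B]_4+e_{4(\min B-1)}-e_{4\max B}$$
gives $J_\ell^{00}\preceq3J_\ell^{44}+6I$. The filler rows contribute at most $I$ to $G^\top G$. For a signal row, $g$ and $x\mathbf 1-w$ are combinations of $u_0,\dots,u_4$ with coefficients $O(1)$ and $O(d)$, respectively. Altogether,
$$G^\top G\preceq O(d)\,\mathcal K,\qquad H^\top H\preceq O(d^2+\Lambda^2)\,\mathcal K .$$
Lemma 9 now gives (ii).

(iii) By (7), the second term equals $\mu R_{kk}\le12\rho\mu$. The signal rows, the expelled rows and each level of memory rows contribute $O(d^2)$ to $\|\mathbf w^k\|^2$. The weight rows contribute $2\Lambda^2$ at phase $p$ and nothing at other times. ∎

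**Theorem 11.** *For every regular $f$ there are $c,\kappa_1>0$ with the following property. For every $\kappa\ge\kappa_1$ and every order $s'$, there are a real Parseval frame with $\gamma_{s'}\le1-1/\kappa$ and a signal $X\in\mathbb R^{N\times2}$, with orthonormal columns and $12$ nonzero rows, such that*
$$\|X-W^k\|\ge1/\kappa\qquad\text{for all }k\le\operatorname{Ack}(\kappa^c).$$

*Proof.* The program needs large supports, so we add rows that occupy the first $k_0$ iterations.

Let $A^1$ be the direct sum of $A_1$ and the Gram matrix of the vectors
$$\psi_i=\frac{e_i}2\quad(1\le i\le m),\qquad \psi_0=\frac{e_0+\dots+e_m}{4(m+1)} .$$
This Gram matrix has norm at most $1$, and its inverse has norm $O(m^2)$. We call row $0$ the *key* and give it the signal entry $16(m+1)^2$. Rows $1,\dots,m$ are *decoys*, with signal entry $0$.

Let $A^2=A_2\oplus(1)$. We call the extra row the *anchor* and give it the signal entry $m^2$. The signal now has $12$ nonzero rows. We follow the reduced iteration.

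*Step 1: the first $k_0$ iterations.* Suppose $T$ contains only decoys and possibly the anchor. Then the following hold.

- Each decoy has $z_i\ge2(m+1)$, the key has $1\le z_0\le m+1$, and channel 1 has $\zeta=O(m^{3/2})$. So the key has score below $1/2$ and of order at least $m^{-3/2}$.
- The anchor has $z=m^2$ and score above $1/2$.
- Each program row has $|z_i|\le\mu<1$. Such a row ranks below the key in channel 1, and has score at most $m^{-2}$ in channel 2.

Thus the decoys and the anchor fill the first $m+1$ places, and the key comes next. Since $f(k)\le m+1$ for $k<k_0$, the supposition persists up to $T_{k_0-1}$. The set $T_{k_0}$ then consists of the decoys, the anchor and the key.

At this point the key and the anchor are recovered exactly. As long as both stay selected, their entries are at least $m^2$ and the decoys have entry $0$.

*Step 2: the number of filler rows.* Fix $0\le k<4n$ and put $t=f(k_0+k)$. At most two rounds $j$ satisfy $4(j-1)\le k\le4j$, and for these $t_j\le t$. By (6), at most $40t/d^4$ memory rows are active at time $k$ in the two channels together. At most $2t/5$ expelled rows are active. There are $16$ signal, weight, key and anchor rows. The total is less than $t$.

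We can therefore choose the number of filler rows for time $k$ so that the retained rows, together with the key and the anchor, form a set $\mathcal R_k$ of size exactly $f(k_0+k+1)$. We put these filler rows in channel 2 if $k$ has phase 1, and in channel 1 otherwise.

*Step 3: the trajectory.* We claim that at iteration $k_0+k$, for $0\le k\le4n$, the program rows of each channel have coefficients $\mathbf w^k$, and the key and the anchor are exact. Step 1 gives the case $k=0$.

Assume the claim for some $k<4n$. On the program rows, $z=\mathbf w^k+\mu\mathbf g^k$, which is nonzero exactly on the active rows. We show that $T_{k_0+k+1}=\mathcal R_k$. If $k$ has neither phase 1 nor phase 2, then $\mathcal R_k$ is exactly the set of rows of positive score.

Now let $k$ be phase $p\in\{1,2\}$ of round $j$. The only other rows of positive score are the expelled rows of round $j$ in channel $p$. Their entries are $O(d\,t_j^{-1/2})$. We compare them with the rows of $\mathcal R_k$ in each channel.

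- Channel $p$ has no active filler rows. By (6) and $t_j\ge d^{10}$, each of its rows in $\mathcal R_k$ has $|z_i|\ge\mu d^{5/2}t_j^{-1/2}$. For large $d$ this exceeds the expelled entries.
- In the other channel, each row in $\mathcal R_k$ has $|z_i|\ge\mu f(k_0+k+1)^{-1/2}\ge\mu(\beta t_j)^{-1/2}$, and $\zeta=O(m^2)$ by Lemma 10(iii). These rows have scores of order at least $d^{-1}m^{-2}t_j^{-1/2}$. Channel $p$ has $\zeta\ge m^3$, so its expelled rows have scores $O(d\,m^{-3}t_j^{-1/2})$. These are smaller, because $m\ge d^{10}$.

Hence $T_{k_0+k+1}=\mathcal R_k$. By Lemma 10(i) and (ii), $\mathbf w^{k+1}$ is supported on this set and satisfies the normal equations there. This proves the claim.

*Step 4: conclusion.* At every iteration up to $k_0+4n$, some signal row of channel 1 has coefficient $0$ and signal entry at least $\rho$. Also $\|x^1\|=O(m^2)$. After normalization, the error is therefore at least $m^{-7}$ for large $d$.

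The inverse of $A^1\oplus A^2$ has norm $O(dm^6)$, which is less than $m^7$. So Lemma 8 applies for every $\kappa\ge m^7$. Since $f$ grows polynomially, $m^7\le d^{C'}$ for some $C'$ depending on $f$. Take $d=\lfloor\kappa^{1/C'}\rfloor$ and use (5). ∎

Theorems 7 and 11 together show that, for every regular $f$, all $s\ge12$ and all large $\kappa$,
$$\operatorname{Ack}(\kappa^c)\le K_f(s,\kappa)\le\operatorname{Ack}((\kappa s)^C).$$
By Remark 6, the whole of this growth is caused by the orthogonalization step.

## III. An explicit example

For constant $f$ the hierarchy is unnecessary, and the expulsion mechanism can be checked by hand.

**Theorem 12.** *For every constant $f\ge261$ and every order $s'$, there are a real Parseval frame with $\gamma_{s'}\le0.999$ and a signal with two orthonormal columns and six nonzero rows on which Algorithm 1 cycles with period two and never recovers the signal.*

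*Proof.* Write $f=m+4$, so that $m>256$. Let $\Psi_1$ and $\Psi_2$ be the following matrices, with columns indexed $0,1,2,3$:
$$\Psi_1=\begin{pmatrix}0&1&0&2\\0&1&1&1\\0&0&0&1\\ \frac14&-1&0&-2\end{pmatrix},\qquad \Psi_2=\begin{pmatrix}0&1&0&2\\0&1&1&1\\0&0&0&1\\ 1&-1&1&-2\end{pmatrix}.$$
Take the signals $(\frac92,1,-1,0)$ and $(3,1,-1,0)$. Direct computation gives $\|\Psi_p\|^2\le16$ and $\|\Psi_p^{-1}\|^2\le41$.

Let $E:\mathbb R^4\to\mathbb R^{m+3}$ be the isometry that spreads coordinate $3$ evenly over $m$ coordinates. Map the signals by $E$, and put
$$A^p=\tfrac1{16}E\Psi_p^\top\Psi_pE^\top+I-EE^\top .$$
Then $I/656\preceq A^p\preceq I$. In the table, the index $3$ stands for all $m$ spread coordinates, and $z$ is given before applying $E$.

| Support | Channel 1 | Channel 2 |
|---|---|---|
| $\emptyset$ | $16z=(\frac1{32},\frac78,0,\frac74)$ | $16z=(1,0,1,0)$ |
| $\{0,2\}$ | $z=(\frac12,\frac1{16},0,\frac18)$, $\zeta^2=\frac5{16}$ | $z=(1,\frac1{16},0,\frac18)$, $\zeta^2=\frac{17}{16}$ |
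| $\{0,1,3\}$ | $z=(\frac{19}6,0,-\frac1{48},\frac13)$, $\zeta^2>10$ | $z=(\frac53,0,-\frac1{48},\frac13)$, $\zeta^2>\frac{26}9$ |

To check the last two lines, note that the least-squares residuals for $\Psi_p$ are $(1,0,0,0)$ and $\frac13(1,-1,-1,0)$ in both channels.

The first step selects $\{0,1,3\}$ in channel 1 and $\{0,2\}$ in channel 2. Now suppose one channel has support $\{0,1,3\}$ and norm $\zeta$, while the other has support $\{0,2\}$ and norm $\zeta'$. In either arrangement, the table gives $9\zeta^2>64\zeta'^2$. Together with $m>256$, this shows that the $m$ spread coordinates of the former channel have the smallest positive scores. The remaining rows of positive score number exactly $m+4$, and selecting them exchanges the two supports.

Neither support contains all three signal rows of its channel. Lemma 8 with $\kappa=1000$ completes the proof. ∎

By Theorems 5 and 12, there is a threshold for the restricted isometry constant below which a sufficiently large constant support always gives recovery on Parseval frames, and it lies in $[0.8,\,0.999]$. We have not determined its exact value, nor the optimal exponent of $\kappa$ inside the Ackermann function.
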